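# THE BREAKDOWN RATE OF THE MAXIMUM VARIANCE IN REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown rate describes how fast the maximum bias $B(\epsilon)$ of a robust estimate diverges at its breakdown point. We find the best possible rate for the other basic quantifier, the maximum asymptotic variance $V(\epsilon)$. The central model is Gaussian regression through the origin, in any fixed dimension, with unknown error scale and unknown covariance of the regressors. The contamination is arbitrary, and the estimates are equivariant and uniformly asymptotically normal.

Put $\delta=1/2-\epsilon$. Every such estimate has $\limsup_{\delta\to0}\delta^4V(\epsilon)\ge 1/(16\pi^2)$. We construct one with $V(\epsilon)\sim1/(16\pi^2\delta^4)$ which also has the smallest possible bias rate, $B(\epsilon)\sim1/(2\pi\delta)$. Its Gaussian efficiency can be made arbitrarily close to one.

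We also determine, up to constants depending on the dimension, which pairs of bias and variance bounds can be met. The least variance at one given $\epsilon$ near $1/2$ is only of order $\delta^{-2}$. Hence no estimate comes within a constant factor of the minimax variance at all levels of contamination.

# Chapter 1. Introduction

The large sample behavior of an estimate $T$ over an $\epsilon$-contamination neighborhood is described by two curves, the maximum asymptotic bias $B_T(\epsilon)$ and the maximum asymptotic variance $V_T(\epsilon)$ (Huber, 1964, 1981). The breakdown point locates the asymptote of the first curve.

Mazzi (1991) observed that estimates with the same asymptote may approach it at very different speeds. She introduced the *breakdown rate* to measure this speed and computed it for S-, $\tau$- and MM-estimates of regression; see also Berrendero, Mazzi, Romo and Zamar (1998). Her thesis ends by asking for an adaptive estimate, one which is efficient at the Gaussian model and also does well under heavy contamination. It defines $V_T$, but measures performance under contamination by $B_T$ alone. Here we answer the question for both curves together. Throughout, $\delta=1/2-\epsilon$.

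<u>EXAMPLE</u>: With a single regressor, consider the median of the slopes $y_i/x_i$, whose bias optimality goes back to Martin, Yohai and Zamar (1989). At the Gaussian model the slopes are Cauchy, so the maximum bias is

$$B_*(\epsilon)=\tan\frac{\pi\epsilon}{2(1-\epsilon)}\sim\frac1{2\pi\delta}.\tag{1.1}$$

When all the outliers have large positive slopes, the asymptotic variance is

$$V_*(\epsilon)=\frac{\pi^2\,[1+B_*^2(\epsilon)]^2}{4(1-\epsilon)^2}\sim\frac1{16\pi^2\delta^4}.\tag{1.2}$$

Thus the variance diverges much faster than the squared bias.

One may ask whether such growth is unavoidable, and whether several regressors make it worse. With several regressors there are no slopes to order. The usual substitutes standardize by estimates of scale or scatter whose own biases diverge, and they minimize criteria which can have tied minima inside the neighborhood.

We prove the following for Gaussian regression through the origin with any fixed number $p$ of regressors. Estimates are regression, scale and affine equivariant, and $V_T(\epsilon)=\infty$ unless $T$ is asymptotically normal uniformly over the neighborhood.

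- Every estimate has $\limsup_{\epsilon\to1/2} V_T/V_*\ge1$ (Theorem 1).
- There is an estimate with $B_T\sim B_*$, $V_T\sim V_*$ and Gaussian efficiency as close to one as we wish (Theorem 2). It has breakdown point $1/2$, and is uniformly asymptotically normal for each $\epsilon<1/2$, at every central distribution which gives no mass to hyperplanes.
- A single inequality decides, up to constants depending on $p$, which pairs of bounds on $B_T$ and $V_T$ can be met (Theorem 3). In particular $\inf_TV_T(\epsilon)$ is of order $\delta^{-2}$ (Corollary 1).

The bound $B_T\ge B_*$ is due to He and Simpson (1993), and Maronna and Yohai (1993) studied projection estimates designed to approach it. The variance under asymmetric contamination has been treated within special classes: trimmed means by Collins (1986), Mallows-type estimates by Li and Zamar (1996), and M-estimates of location by Fraiman, Yohai and Zamar (2001).

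Davies (1998) constructed locally uniformly linearizable location and scale functionals with high breakdown point. Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality of an MM-estimate of location with breakdown point $1/2$ for $\epsilon\le0.11$. They raised the corresponding problem for regression, which was taken up by Omelka and Salibian-Barrera (2010). Recent results near the breakdown point concern the error in estimating a mean (Chen, Sridharan and Steurer, 2024; Peng and Neykov, 2026). The variance breakdown of Donoho and Montanari (2015) is a different phenomenon, caused by a growing dimension. We know of no earlier determination of the optimal rate of $V_T$ in regression.

Our construction rests on two facts. At most two well separated Gaussian fits can each account for half of the data. Given two fits, one of them right, the median of the ratio of their absolute residuals gives a compromise with the rates (1.1) and (1.2), however bad the other fit is. Short lists of candidates are familiar from Charikar, Steinhardt and Valiant (2017), and pairwise comparisons from Birgé (1983). We also borrow a compactness argument from Furstenberg (1976), averaging over a proper group action from Palais (1961), and the one-step correction from Bickel (1975).

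# Chapter 2. Quantitative Robustness

## 2.1 The Regression Model

Let $z=(y,x)\in R^d$, $d=p+1$. Let $H_\theta$ be the distribution of $z$ when $y=x'\theta+u$ and $(u,x)\sim\mathcal N(0,I_d)$. We write $Hf=\int f\,dH$ and

$$\mathcal V_\epsilon(P)=\{(1-\epsilon)P+\epsilon H^*: H^*\text{ any distribution on }R^d\},\qquad \mathcal V_\epsilon=\mathcal V_\epsilon(H_0).$$

Hyperplanes always pass through the origin. Let

$$\mathcal D=\{H: H(L)<1/2\text{ for every hyperplane }L\}.$$

Call $P$ *nondegenerate* if it gives no mass to hyperplanes. Then $\mathcal V_\epsilon(P)\subset\mathcal D$ for $\epsilon<1/2$. The set $\mathcal D$ also contains the empirical distribution of any $n>2p$ points in general position.

For $\sigma\ne0$, $\tau\in R^p$ and a nonsingular matrix $\Gamma$, put

$$g(y,x)=(\sigma y+x'\tau,\ \Gamma'x),\qquad g\theta=\Gamma^{-1}(\sigma\theta+\tau).\tag{2.1}$$

**Definition:** An *estimate* is a functional $T:\mathcal D\to R^p$ with $T(gH)=gT(H)$ for all such $g$. Outside $\mathcal D$ we set $T=0$.

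By equivariance we may take $H_0$ as the central model, whatever the true coefficients, error scale and covariance of $x$. The change $y\mapsto-y$ shows that $T(H_0)=0$.

## 2.2 Asymptotic Bias and Asymptotic Variance

Let $H_n$ be the empirical distribution of a sample from $H$.

**Definition:** $T$ is *regular* on a set of distributions if there is a bounded family of matrices $A(H,T)$ such that the Prokhorov distance between the law of $\sqrt n\,[T(H_n)-T(H)]$ and $\mathcal N(0,A(H,T))$ tends to zero uniformly on that set.

The two curves are

$$B_T(\epsilon)=\sup_{H\in\mathcal V_\epsilon}\|T(H)\|,\qquad V_T(\epsilon)=\sup_{H\in\mathcal V_\epsilon}\operatorname{tr}A(H,T),$$

with $V_T(\epsilon)=\infty$ if $T$ is not regular on $\mathcal V_\epsilon$. Both are nondecreasing. All the proofs below also work with the largest eigenvalue in place of the trace.

Taking (1.2) as the baseline, we define the *variance breakdown rate*

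$$VBR(T)=\limsup_{\epsilon\to1/2}\frac{V_T(\epsilon)}{V_*(\epsilon)}.$$

## 2.3 The Baseline Rates

The first lemma is the bound of He and Simpson (1993). We include the short proof.

**Lemma 1:** *Every estimate satisfies $B_T(\epsilon)\ge B_*(\epsilon)$ for $0<\epsilon<1/2$.*

**Proof:** Let $h_\theta$ be the density of $H_\theta$. We have $h_\theta>h_{-\theta}$ exactly where $y\,x'\theta>0$, an event of $H_\theta$-probability $1/2+\pi^{-1}\arctan\|\theta\|$. So, for $\|\theta\|=B_*(\epsilon)$, the function $(1-\epsilon)\max(h_\theta,h_{-\theta})$ is a probability density. It belongs to both $\mathcal V_\epsilon(H_\theta)$ and $\mathcal V_\epsilon(H_{-\theta})$. The value of $T$ there is within $B_T(\epsilon)$ of both $\theta$ and $-\theta$. □

The second lemma is an information inequality along a path of growing contamination.

**Lemma 2:** *Let $0\le\epsilon_1<\epsilon_2<1/2$ and $V_T(\epsilon_2)<\infty$. Then*

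$$B_T(\epsilon_2)\le B_T(\epsilon_1)+\int_{\epsilon_1}^{\epsilon_2}\sqrt{\frac{V_T(t)}{t(1-t)}}\;dt.\tag{2.2}$$

**Proof:** Fix $H^*$ and let $H^t=(1-t)H_0+tH^*$. Take $0<a<b\le\epsilon_2$ and write $T(H^b)-T(H^a)=\Delta e$, with $\Delta\geq0$ and $e$ a unit vector. We claim that

$$\Delta\le(b-a)\sqrt{V_T(b)/(a(1-a))}.\tag{2.3}$$

Assume $0<\eta<\Delta$. Let $n$ be a square and divide $[a,b]$ into $\sqrt n$ equal steps. On one of them, say $[t_n,u_n]$, the function $e'T(H^t)$ increases by at least $\Delta/\sqrt n$. Along a subsequence, $t_n\to t$. Consider the event

$$E_n=\{\sqrt n\;e'[T(H_n)-T(H^{t_n})]\le\eta\}.$$

By regularity, its probability is at least $1/2-o(1)$ under $H^{t_n}$, and at most $\Phi\big((\eta-\Delta)/\sqrt{V_T(b)}\big)+o(1)$ under $H^{u_n}$.

A sample from $H^t$ can be generated from a binomial$(n,t)$ number of outliers by a mechanism that does not involve $t$. By the Neyman–Pearson lemma and the central limit theorem for the binomial, the second probability is therefore at least $\Phi\big(-(b-a)/\sqrt{t(1-t)}\big)-o(1)$. Letting $\eta\to0$ gives (2.3).

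Summing (2.3) over finer and finer partitions, and then taking the supremum over $H^*$, gives (2.2) for $\epsilon_1>0$. For $\epsilon_1=0$ we also need $T(H^t)\to T(H_0)$ as $t\to0$. This follows from uniform consistency, because samples of size $n=\lfloor t^{-1/2}\rfloor$ from $H^t$ and $H_0$ are within $nt\to0$ in total variation. □

**Theorem 1:** *Every estimate has $VBR(T)\ge1$. If $B_T\sim B_*$ as $\epsilon\to1/2$, then also $\liminf V_T/V_*\ge1$.*

**Proof:** Suppose that $\sqrt{V_T}\le c\delta^{-2}$ near $1/2$. Lemma 2 gives $B_T\le(2c+o(1))/\delta$, so $c\ge1/(4\pi)$ by Lemma 1.

For the second assertion fix $s>0$, and take $\epsilon_1=1/2-(1+s)\delta$ and $\epsilon_2=\epsilon$ in (2.2). This gives

$$\frac{s+o(1)}{2\pi(1+s)\delta}\le(2+o(1))\,s\delta\sqrt{V_T(\epsilon)}.$$

Let $\delta\to0$ and then $s\to0$. □

# Chapter 3. Some Smooth Estimates of Regression Coefficients

This chapter reduces the construction of an estimate to that of a rule for compromising between two fits. The letters $c,C$ denote positive constants which may change from line to line.

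## 3.1 Smooth Functionals

Until Section 4.3, our functionals depend on an observation only through the line that it spans. Let $\mathbb K$ be the compact space of these lines, together with an isolated point representing $z=0$. Let $\mathcal M$ be the set of distributions on $\mathbb K$, which is compact in the weak topology.

We keep the symbols $H$, $\mathcal D$, $\mathcal V_\epsilon$ for the images in $\mathcal M$, and put $\mathcal V=\mathcal V_{1/2}=\{H:H\ge H_0/2\}$. Multiples of the identity now act trivially, so we let $G$ be the group of maps (2.1) with $|\det g|=1$.

For a unit vector $e\in R^d$, define the slab $L_e(a)=\{z:|e'z|\le a\|z\|\}$. If $H_j\to H$, $e_j\to e$ and $a_j\to0$, then $H(L_e(0))\ge\limsup H_j(L_{e_j}(a_j))$. Hence $\mathcal D$ is open, and for each compact $\mathcal K\subset\mathcal D$ there is $a>0$ such that

$$H(L_e(a))\le1/2-a\qquad\text{for all }e\text{ and all }H\in\mathcal K.\tag{3.1}$$

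Let $\mathcal R_l$ be the class of functions $\mathbb K\to[-1,1]$ which, for $z\neq0$, are ratios of two forms of the same degree, at most $l$, with positive denominator. Put $\|\tilde H-H\|_l=\sup_{f\in\mathcal R_l}|\tilde Hf-Hf|$. This quantity is $G$-invariant.

Away from $z=0$, the subgraphs of these functions are positivity sets of a finite dimensional space of polynomials. So $\mathcal R_l$ is a bounded VC class, and

$$\sup_HE\|H_n-H\|_l\le C_l/\sqrt n\tag{3.2}$$

(van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

**Definition:** A functional $T$ on an open set $\mathcal O\subset\mathcal M$ is *smooth* if there are functions $\dot T_H$, with $H\dot T_H=0$, having the following property. For each compact $\mathcal K\subset\mathcal O$ there are $l,c,C$ such that, whenever $H\in\mathcal K$ and $\varrho=\|\tilde H-H\|_l\le c$, we have $\tilde H\in\mathcal O$ and

$$\|T(H)\|+\|\dot T_H\|_\infty\le C,\qquad \|T(\tilde H)-T(H)\|\le C\varrho,\qquad \|T(\tilde H)-T(H)-\tilde H\dot T_H\|\le C\varrho^2.$$

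Thus $\dot T_H$ is the influence function of $T$ at $H$. Smoothness is preserved, with the usual rules of differentiation, by composition with functions having locally Lipschitz derivatives. It is also preserved by integration over a parameter, provided that the constants are uniform and that, for each $H$, the integrand and its influence function vanish outside a set of uniformly bounded measure.

Let $T$ be smooth on $\mathcal D$, $P$ nondegenerate and $\epsilon<1/2$. Since $\mathcal V_\epsilon(P)$ is a compact subset of $\mathcal D$, $T$ is bounded there. By (3.2) and Lindeberg's theorem it is also regular there, with

$$\operatorname{tr}A(H,T)=H\|\dot T_H\|^2\le\|\dot T_H\|_\infty^2.\tag{3.3}$$

A *bump* is a $C^\infty$ function, with values in $[0,1]$, of finitely many integrals $Hf$, $f\in\bigcup_l\mathcal R_l$. These integrals generate the topology of $\mathcal M$, by the Stone–Weierstrass theorem. So, given a compact set inside an open set, some bump equals one near the former and is supported in the latter.

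## 3.2 Extension of Equivariant Functionals

**Lemma 3:** *If $H_j\to H\in\mathcal D\cup\mathcal V$ and $g_jH_j\to\tilde H\in\mathcal D$, with $g_j\in G$, then the sequence $g_j$ is bounded.*

**Proof:** Otherwise $g_j/\|g_j\|$ tends along a subsequence to a nonzero singular matrix. Take hyperplanes $L$ containing its kernel and $\tilde L$ containing its range. Then $g_jz$ approaches $\tilde L$ uniformly on compact subsets of $\mathbb K\setminus L$. Hence $\tilde H(\tilde L)\ge1-H(L)\ge1/2$, a contradiction. □

Consequently $G$ acts properly on $\mathcal D$, and $\mathcal G=G(\mathcal V\cap\mathcal D)$ is closed in $\mathcal D$. Also, $\mathcal V\cap G\mathcal K$ is compact for every compact $\mathcal K\subset\mathcal D$.

**Lemma 4:** *Let $G$ act continuously and affinely on a convex subset $\mathcal Y$ of a Euclidean space. Then there is a weakly continuous, smooth, equivariant map $\mathcal D\to\mathcal Y$. Moreover, let $T:\mathcal O\to\mathcal Y$ be smooth and equivariant, where $\mathcal O\subset\mathcal D$ is open, invariant and contains $\mathcal G$. Then $T$ agrees near $\mathcal G$ with a smooth equivariant map defined on all of $\mathcal D$.*

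**Proof:** By properness, $\mathcal D/G$ is locally compact, Hausdorff and $\sigma$-compact. We can therefore choose bumps $\beta_i$, with compact supports in $\mathcal D$, such that:

- every orbit meets some set $\{\beta_i>0\}$;
- the images of the supports form a locally finite family in $\mathcal D/G$;
- each support is contained in $\mathcal O$ or else is disjoint from $\mathcal G$.

Let $T_i=T$ in the first case of the last condition, and let $T_i$ be a constant in $\mathcal Y$ in the second. With $dg$ a left Haar measure, put

$$\tilde T(H)=\frac{\sum_i\int\beta_i(g^{-1}H)\;gT_i(g^{-1}H)\,dg}{\sum_i\int\beta_i(g^{-1}H)\,dg}.$$

This map is equivariant. Near a compact set only finitely many $i$ and a compact set of $g$ contribute, and the denominator is continuous and positive. So $\tilde T$ is smooth. Near $\mathcal G$ only terms with $T_i=T$ contribute, so $\tilde T=T$ there.

Taking every $T_i$ constant proves the first assertion. □

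## 3.3 Plausible Fits

A *fit* is a positive definite quadratic form

$$Q(z)=(y-x'\theta_Q)^2+x'N_Qx.$$

It records a vector of coefficients together with a unit of measurement. The group acts transitively on fits by $(gQ)(gz)=\sigma^2Q(z)$, and $\theta_{gQ}=g\theta_Q$. The true fit is $Q_0(z)=\|z\|^2$. Its stabilizer $G_0$ is the compact group of orthogonal maps in $G$.

For two fits put

$$\lambda_1^2=\max_z\frac{Q_1}{Q_2},\qquad\lambda_2^2=\max_z\frac{Q_2}{Q_1},\qquad D(Q_1,Q_2)=\log(\lambda_1\lambda_2),\qquad m_0^2=\frac{\lambda_1}{\lambda_2}.\tag{3.4}$$

Then $D$ is an invariant metric with compact closed balls, and $\max_z m_0^2Q_2/Q_1=e^{D(Q_1,Q_2)}$. Let $\mathcal B_r$ be the closed ball of radius $r$ about $Q_0$. The fits are the positive definite forms taken up to a positive factor, so they carry an invariant measure $dQ$. It gives each ball a finite positive volume $|\mathcal B_r|$.

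Let $\mathcal U$ be a closed, $G_0$-invariant neighborhood of $\mathcal V$ in $\mathcal M$. We call $Q=gQ_0$ *plausible* for $H$ if $g^{-1}H\in\mathcal U$. Roughly, the Gaussian model corresponding to $Q$ accounts for half of $H$.

**Lemma 5:** *There is $R$, depending only on $p$, with the following property. For each $\rho>0$ and all sufficiently small $\mathcal U$:*

*(a) no $H\in\mathcal M$ has three plausible fits at mutual distances greater than $R$;*

*(b) if $H\in\mathcal V\setminus\mathcal D$ and $Q\in\mathcal B_{R+3}$ is plausible for $H$, then $\|\theta_Q\|\le\rho$.*

**Proof:** Choose $a\in(0,1)$ with $H_0(L_e(2a))<0.1$, and let $R=2\log(1/a)$. Every member of $\mathcal V$ has mass at least $0.4$ outside any two slabs of width $2a$. By compactness, for small $\mathcal U$ every member of $\mathcal U$ has mass greater than $1/3$ outside any two slabs of width $a$.

Let $E(Q_1,Q_2)=\{z:m_0^2Q_2(z)>Q_1(z)\}$. This set is disjoint from $E(Q_2,Q_1)$. If $D(Q_0,Q_2)>R$ and $e$ is a leading eigenvector of $Q_2$, then $E(Q_0,Q_2)$ contains the complement of $L_e(a)$.

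Suppose that three plausible fits are at mutual distances greater than $R$. By invariance, $E(Q_1,Q_2)\cap E(Q_1,Q_3)$ and its two cyclic analogues each have $H$-mass greater than $1/3$. They are disjoint, which proves (a).

If (b) fails for neighborhoods shrinking to $\mathcal V$, we pass to a limit. We obtain $H$, $g$ and a hyperplane $L$ with

$$H\ge H_0/2,\qquad H\ge gH_0/2,\qquad H(L)\ge1/2,\qquad\|\theta_{gQ_0}\|\ge\rho.$$

Restricting to the complement of $L$ gives $gH_0=H_0$ on $\mathbb K$. The density of $gH_0$ with respect to $H_0$ on $\mathbb K$ is proportional to $(Q_0/gQ_0)^{d/2}$. So $gQ_0=Q_0$, a contradiction. □

From now on $\mathcal B=\mathcal B_{R+3}$, and $\mathcal U$ is as in Lemma 5. By (a), the plausible fits of any $H$ have volume at most $2|\mathcal B_R|$.

Take a bump equal to one near $\mathcal V$ and supported in $\mathcal U$, and let $w_0$ be its average over $G_0$. Define the weight

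$$w(gQ_0;H)=w_0(g^{-1}H).$$

It is smooth on $\mathcal M$, uniformly in the fit. Both $w$ and its influence function vanish unless the fit is plausible. By compactness there are $r\in(0,1]$ and an open set $\mathcal O_0$, with $\mathcal V\cap\mathcal D\subset\mathcal O_0\subset\mathcal D$, such that

$$w(Q;H)=1\qquad\text{for }Q\in\mathcal B_r,\ H\in\mathcal O_0.\tag{3.5}$$

## 3.4 Estimates Defined by Pair Rules

**Definition:** A *pair rule* is a measurable equivariant map $t(Q_1,Q_2;H)\in R^p$ which is symmetric in the two fits and smooth in $H\in\mathcal D$, with constants uniform over $Q_1\in\mathcal B$ and all $Q_2$.

**Proposition 1:** *For every pair rule there is a smooth estimate $T$ such that, for $H\in\mathcal V\cap\mathcal D$,*

$$\|T(H)\|\le\sup\|t\|,\qquad\|\dot T_H\|_\infty\le\sup\|\dot t_H\|_\infty+C\sup\|t\|.\tag{3.6}$$

*The suprema are over plausible $Q_1\in\mathcal B$ and all $Q_2$, and $C$ depends only on $p$ and $\mathcal U$.*

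**Proof:** Fix a nonincreasing $C^\infty$ function $\zeta$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Let $Z(Q_1,Q_2)$ be the set of fits at distance greater than $R+2$ from both $Q_1$ and $Q_2$. Put

$$W(Q_1,Q_2;H)=w(Q_1;H)\,w(Q_2;H)\;\zeta\Big(\frac1{|\mathcal B_r|}\int_{Z(Q_1,Q_2)}w(Q;H)\,dQ\Big),$$

$$T(H)=\frac{\iint W\,t\;dQ_1dQ_2}{\iint W\,dQ_1dQ_2}.$$

The last factor of $W$ discards pairs which leave much plausible weight uncovered.

Let $H\in\mathcal O_0$. If neither fit is in $\mathcal B$, then $Z(Q_1,Q_2)\supset\mathcal B_r$, and $W$ and $\dot W_H$ vanish by (3.5). So only plausible pairs with a member in $\mathcal B$ contribute. By symmetry we may call this member $Q_1$.

The denominator is at least $|\mathcal B_r|^2/4$. To see this, let $I$ be the integral of $w$ outside $\mathcal B_{R+1}$.

- If $I\le|\mathcal B_r|/4$, then $W=1$ on $\mathcal B_r\times\mathcal B_r$.
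- If $I>|\mathcal B_r|/4$, take $Q_1\in\mathcal B_r$ and a plausible $Q_2\notin\mathcal B_{R+1}$. By Lemma 5(a), $Z(Q_1,Q_2)$ contains no plausible fit, so $W=w(Q_2;H)$. These pairs contribute $|\mathcal B_r|\,I$.

The volume bound on plausible fits shows that $W$ is uniformly smooth and that $\iint\|\dot W_H\|_\infty\le C$. Hence $T$ is smooth on $\mathcal O_0$, and the quotient rule gives (3.6). The formula is equivariant, so $T$ is smooth on $G\mathcal O_0$. Lemma 4 extends it to $\mathcal D$. □

# Chapter 4. The Optimal Variance Breakdown Rate

## 4.1 The Ratio Rule

Fix an integer $k\ge1$. To the fit $Q_i$, with components $\theta_i$ and $N_i$, associate the regularized squared residual

$$q_i(z)=(y-x'\theta_i)^2+k^{-2}x'N_ix.$$

Let

$$\phi_m=\frac{q_1^k}{q_1^k+(m^2q_2)^k},\qquad\phi_m(0)=\frac12,$$

and let $m>0$ be the unique root of $H\phi_m=1/2$. For large $k$, this is a smoothed median of $|y-x'\theta_1|/|y-x'\theta_2|$. The *ratio rule* is

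$$t=\theta_1+f(m)(\theta_2-\theta_1),\qquad f(m)=\begin{cases}m/2,&m\le1,\\ 1-1/(2m),&m\ge1.\end{cases}\tag{4.1}$$

It is equivariant. It is also symmetric, because exchanging the fits replaces $m$ by $1/m$, and $f(1/m)=1-f(m)$. Note that $f'$ is Lipschitz, $0<f'\le1/2$ and $f(m)\le m/2$.

Let $\Lambda^2$ be the largest eigenvalue of $m^2q_2$. Since $\Lambda^2\ge m^2(1+\|\theta_2\|^2)$, the Cauchy–Schwarz inequality gives

$$m\|\theta_2-\theta_1\|\le\Lambda\sqrt{1+\|\theta_1\|^2}.\tag{4.2}$$

**Lemma 6:** *The ratio rule is a pair rule. With $S=2k\,H[\phi_m(1-\phi_m)]$,*

$$\|t\|\le\|\theta_1\|+\frac\Lambda2\sqrt{1+\|\theta_1\|^2},\qquad\|\dot t_H\|_\infty\le\frac\Lambda{4S}\sqrt{1+\|\theta_1\|^2}.\tag{4.3}$$

**Proof:** Let $Q_1\in\mathcal B$, so that $c\|z\|^2\le q_1\le C\|z\|^2$. Let $H$ range over a compact subset of $\mathcal D$, with $a$ as in (3.1), and let $e$ be a leading eigenvector of $q_2$. Then

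$$\tfrac12=H\phi_m\le\tfrac12-a+C(\Lambda a)^{-2k},\qquad\tfrac12=H(1-\phi_m)\le\tfrac14+C\Lambda^{2k}.$$

So $c\le\Lambda\le C$, uniformly in $Q_2$. It follows that $\phi_m(1-\phi_m)\ge c$ outside $L_e(a)$, and hence $S\ge c$.

The derivative of $H\phi_m$ with respect to $\log m$ is $-S$, and all derivatives of $\phi_m$ with respect to $\log m$ are polynomials in $\phi_m$. If $\varrho=\|\tilde H-H\|_{4k}$ is small, the root $\tilde m$ for $\tilde H$ therefore satisfies $\log(\tilde m/m)=O(\varrho)$. Taylor's formula then gives

$$\log(\tilde m/m)=\tilde H(\phi_m-1/2)/S+O(\varrho^2).$$

Thus $\Lambda$ is uniformly smooth, and $\dot m_H=m(\phi_m-1/2)/S$.

Now write $t=\theta_1+f(\Lambda/\lambda)(\theta_2-\theta_1)$, where $\lambda^2\ge1+\|\theta_2\|^2$ is the largest eigenvalue of $q_2$. As a function of $\Lambda$, this has a uniformly bounded and uniformly Lipschitz derivative. So $t$ is uniformly smooth. The bounds (4.3) follow from (4.2). □

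The next lemma supplies the two sharp constants. Expectations are taken under $H_0$.

**Lemma 7:** *Let $Q_1\in\mathcal B$ and let $q$ be a nonnegative definite form with largest eigenvalue $\Lambda^2>0$. Put*

$$\phi=\frac{q_1^k}{q_1^k+q^k},\qquad\gamma=E\phi,\qquad S_0=2kE[\phi(1-\phi)].$$

*Then, with constants depending only on $p$ and $k$,*

$$\Lambda\gamma\le C,\qquad S_0\ge c\min(\gamma,1-\gamma).\tag{4.4}$$

*If $k\ge2$, then uniformly as $\Lambda\to\infty$,*

$$\Lambda\gamma\le c_k\Big(\frac2\pi\sqrt{1+\|\theta_1\|^2}+\frac{\sqrt{\operatorname{tr}N_1}}k\Big)+o(1),\qquad S_0\ge\gamma-O(\Lambda^{-3/2}),\tag{4.5}$$

*where $c_k=\int_0^\infty(1+s^{2k})^{-1}ds$ tends to one as $k\to\infty$.*

**Proof:** Let $e$ be a leading unit eigenvector of $q$. Write $z=\xi e+z^\perp$ and $\omega=|\xi|/\|z\|$. Then $q(z)=\Lambda^2\xi^2+q(z^\perp)$, so

$$\phi\le C\Lambda^{-k}\qquad\text{where }\omega>\Lambda^{-1/2}.\tag{4.6}$$

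*Bounds on $\gamma$.* We may assume $\Lambda\ge2$. Where $\omega\le\Lambda^{-1/2}$ we have $\sqrt{q_1(z)}\le s$, with $s=(1+C\Lambda^{-1/2})\sqrt{q_1(z^\perp)}$. So $\phi\le[1+(\Lambda\xi/s)^{2k}]^{-1}$ there. We integrate over $\xi$, whose density is at most $(2\pi)^{-1/2}$, and use (4.6):

$$\Lambda\gamma\le c_k\sqrt{2/\pi}\,(1+C\Lambda^{-1/2})\,E\sqrt{q_1(z^\perp)}+C\Lambda^{1-k}.$$

By Jensen's inequality,

$$E\sqrt{q_1(z^\perp)}\le E\sqrt{q_1(z)}\le\sqrt{2/\pi}\sqrt{1+\|\theta_1\|^2}+k^{-1}\sqrt{\operatorname{tr}N_1}.$$

This proves the first parts of (4.4) and (4.5).

*Bounds on $S_0$.* Integration by parts in $\xi$ gives $\gamma=E[\xi^2\phi]-E[\xi\,\partial_\xi\phi]$. Here

$$-\xi\,\partial_\xi\phi=k\phi(1-\phi)\Big(\frac{2\Lambda^2\xi^2}q-\frac{\xi\,\partial_\xi q_1}{q_1}\Big)\le2k\phi(1-\phi)+C\phi\,\omega.$$

Also $E[\xi^2\phi]=d\,E[\omega^2\phi]$, because $\|z\|$ is independent of the direction of $z$. Therefore

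$$\gamma\le S_0+C\Lambda^{-1/2}\gamma+C\,E[\phi;\ \omega>\Lambda^{-1/2}].$$

Together with (4.6) and $\Lambda\gamma\le C$, this proves the second part of (4.5).

Suppose that $\Lambda$ exceeds a large constant. Then $\phi\le1/2$ in the last expectation, which is consequently at most $S_0$. So $\gamma\le CS_0$. For the remaining $\Lambda$ we have $\phi\ge c$ everywhere, and so $S_0\ge c(1-\gamma)$. □

**Proposition 2:** *For every $\eta>0$ there is a smooth estimate $T$ such that, for all sufficiently small $\delta$ and all $H\in\mathcal V_\epsilon$,*

$$\|T(H)\|\le\frac{1+\eta}{2\pi\delta},\qquad\|\dot T_H\|_\infty\le\frac{1+\eta}{4\pi\delta^2}.\tag{4.7}$$

**Proof:** Choose $k\geq2$ large and $\rho$ small, so that

$$M=c_k\sqrt{1+\rho^2}\,\Big(\sqrt{1+\rho^2}+\frac\pi{2k}\max_{Q\in\mathcal B}\sqrt{\operatorname{tr}N_Q}\Big)<1+\eta.$$

Take $\mathcal U$ from Lemma 5 and apply Proposition 1 to the ratio rule.

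Consider any sequence along which $\delta\to0$, $H\in\mathcal V_\epsilon$, $Q_1\in\mathcal B$ is plausible for $H$, and $Q_2$ is arbitrary. By (3.6), it is enough to show that

$$\limsup\,2\pi\delta\|t\|\le M,\qquad\limsup\,4\pi\delta^2\|\dot t_H\|_\infty\le M.\tag{4.8}$$

We use Lemma 7 with $q=m^2q_2$. From $H\phi=1/2$ and $H\ge(1-\epsilon)H_0$ we get

$$(1-\epsilon)\min(\gamma,1-\gamma)\ge\delta,\qquad S\ge(1-\epsilon)S_0\ge c\delta.\tag{4.9}$$

If $\Lambda\delta\to0$, then (4.3) shows that both limits in (4.8) are zero. Passing to subsequences, we may therefore assume that $\Lambda\delta\ge c$ and that $H$ and $Q_1$ converge.

Now $\Lambda\to\infty$, and (4.6) gives $H(L_e(\Lambda^{-1/2}))\ge1/2-o(1)$. So the limit of $H$ lies in $\mathcal V\setminus\mathcal D$. Plausibility passes to the limit, because $\mathcal U$ is closed. By Lemma 5(b), $\lim\|\theta_1\|\le\rho$.

By (4.9), $\gamma\ge(2-o(1))\delta$. The first part of (4.5) then gives

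$$\Lambda\sqrt{1+\|\theta_1\|^2}\le\frac{M+o(1)}{\pi\delta}.$$

Since $\gamma\ge c/\Lambda$, the second part gives $S_0\ge(1-o(1))\gamma$, and so $S\ge(1-o(1))\delta$. Substitution in (4.3) proves (4.8). □

## 4.2 Attaining the Exact Constants

To remove $\eta$, we switch slowly to better tuned estimates as the data approach breakdown. The switching is governed by the following functional.

**Lemma 8:** *There is a smooth invariant $\Xi:\mathcal D\to[0,\infty)$ such that $\|\dot\Xi_H\|_\infty\le C/\delta$ on $\mathcal V_\epsilon$ for all $\epsilon<1/2$, and $\Xi(H_j)\to\infty$ whenever $H_j\in\mathcal V\cap\mathcal D$ converges to a point outside $\mathcal D$.*

**Proof:** For $s\in\{2^{-i}:i\ge1\}$ and a unit vector $e$, let

$$\phi_{e,s}(z)=\frac{\|z\|^2}{\|z\|^2+(e'z/s)^2},\qquad\phi_{e,s}(0)=1.$$

Let $M_s(H)$ be the $L^{n_s}$ norm of $e\mapsto H\phi_{e,s}$ under the uniform distribution on the sphere. For fixed $s$ these functions of $e$ are equicontinuous. We can thus choose $n_s$ so that, for all $H$,

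$$\max_eH\phi_{e,s}-s\le M_s(H)\le\max_eH\phi_{e,s}.$$

The functional $M_s$ is continuous, smooth and $G_0$-invariant. By Hölder's inequality its influence function is bounded by one. Writing $Q=gQ_0$, define

$$u_s=\zeta\Big(3+\frac{M_s-1/2}s\Big),\qquad\chi_s(H)=\zeta\Big(\frac1{|\mathcal B_r|}\int w(Q;H)\,u_s(g^{-1}H)\,dQ\Big),\qquad\Xi=\sum_s\chi_s.$$

The influence function of $\chi_s$ is bounded by $C/s$. By (3.5), both it and $\chi_s$ vanish at $H\in\mathcal O_0$ if

$$M_s(g^{-1}H)\le1/2-3s\qquad\text{whenever }gQ_0\in\mathcal B_r.\tag{4.10}$$

By (3.1), condition (4.10) holds for all small $s$, uniformly on compact subsets of $\mathcal O_0$. So $\Xi$ is smooth on $G\mathcal O_0$, and we extend it by Lemma 4.

For $gQ_0\in\mathcal B_r$ we have $g^{-1}H_0\le CH_0$ on $\mathbb K$. Also $H_0\phi_{e,s}\le Cs$, by (4.4) with $k=1$. Hence $M_s(g^{-1}H)\le\epsilon+Cs$ for $H\in\mathcal V_\epsilon$, and (4.10) holds when $s<c\delta$. The remaining terms contribute at most $\sum_{s\ge c\delta}C/s\le C/\delta$ to the influence function.

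Finally let $H_j\to H\in\mathcal V\setminus\mathcal D$. By Lemma 3, whatever the $g_j$, every limit point of $g_j^{-1}H_j$ lies outside $\mathcal D$, where $M_s\ge1/2-s$. So for fixed $s$ and large $j$ we have $u_s(g^{-1}H_j)=0$ for all $g$, and $\chi_s(H_j)=1$. Thus $\Xi(H_j)\to\infty$. □

**Proposition 3:** *There is one smooth estimate which satisfies the conclusion of Proposition 2 for every $\eta>0$.*

**Proof:** Let $T^{(j)}$ satisfy (4.7) with $\eta=1/j$ for $\epsilon\ge\epsilon_j$. Choose a locally finite $C^\infty$ partition of unity $\alpha_j$ on $[0,\infty)$ with compact supports, such that only consecutive supports overlap and $|\alpha_j'|\le1/j$. For $j\ge2$, place the support of $\alpha_j$ to the right of $\sup_{\mathcal V_{\epsilon_j}}\Xi$. Then

$$T=\sum_j\alpha_j(\Xi)\,T^{(j)}$$

is a smooth estimate.

Take a convergent sequence of distributions $H\in\mathcal V_\epsilon$, with $\delta\to0$. If the limit is in $\mathcal D$, then $T$ and $\dot T_H$ stay bounded. Otherwise $\Xi\to\infty$. The indices $j$ in use then tend to infinity, and they satisfy $\epsilon>\epsilon_j$. In

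$$\dot T_H=\sum_j\alpha_j(\Xi)\,\dot T^{(j)}_H+\dot\Xi_H\sum_j\alpha_j'(\Xi)\,T^{(j)}(H)$$

the last term is $o(\delta^{-2})$. So (4.7) holds with $o(1)$ in place of $\eta$. □

## 4.3 Efficiency at the Gaussian Model

**Theorem 2:** *For every $p\ge1$ and $\eta>0$ there is an estimate $T$ with the following properties.*

*(a) As $\epsilon\to1/2$,*

$$B_T(\epsilon)\sim\frac1{2\pi\delta},\qquad V_T(\epsilon)\sim\frac1{16\pi^2\delta^4}.$$

*In particular $VBR(T)=1$.*

*(b) $A(H_0,T)\le(1+\eta)I_p$.*

*(c) $T$ is bounded and regular on $\mathcal V_\epsilon(P)$ for every nondegenerate $P$ and every $\epsilon<1/2$.*

**Proof:** Let $T^0$ be the estimate of Proposition 3. Lemma 4 provides a continuous, smooth, positive definite matrix functional $N(H)$ which transforms like $N_Q$. By orthogonal invariance $N(H_0)$ is a multiple of $I_p$, and we normalize it to be $I_p$.

Take a bump $\beta$ supported in $\mathcal D$, with $\beta(H_0)=1$. Let $\chi(H)$ be the multiple of $\int\beta(g^{-1}H)\,dg$ for which $\chi(H_0)=1$. It is smooth and invariant.

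We now return to distributions on $R^d$. For a fit $Q$ with components $(\theta,N)$, and for $\kappa>0$, put

$$U(\theta,N;H)=\iint\frac{Nx\,(y-x'\theta)}{Q(\tilde z)+\kappa Q(z)}\,dH(z)\,dH(\tilde z),$$

with $0/0=0$. Taking expectations under $H_0$, let

$$h_\kappa(s)=E\,(\|\tilde z\|^2+\kappa s)^{-1},\qquad a_\kappa=E\,[x_1^2y^2h_\kappa(\|z\|^2)].$$

Define

$$T(H)=T^0(H)+a_\kappa^{-1}\chi(H)\,U(T^0(H),N(H);H).$$

Under (2.1), $N$ becomes $\sigma^2\Gamma^{-1}N(\Gamma')^{-1}$, and $U$ is multiplied by $\sigma\Gamma^{-1}$. So $T$ is equivariant.

The kernel of $U$ and its first two derivatives in $(\theta,N)$ are bounded, uniformly over compact sets of fits. A Taylor expansion in $(\theta,N)$ and the Hoeffding decomposition therefore linearize $T(H_n)-T(H)$. The influence function is bounded and the remainder is $O_P(1/n)$, both uniformly on $\mathcal V_\epsilon(P)$. This proves (c).

Within $\mathcal V\cap\mathcal D$, the correction and its influence function vanish outside $\mathcal V\cap G\operatorname{supp}\beta$. This is a compact subset of $\mathcal D$, by Lemma 3. So the correction changes $B_{T^0}$ and $\sqrt{V_{T^0}}$ by amounts bounded uniformly in $\epsilon$. Proposition 3 and (3.3) give the upper bounds in (a). Lemma 1 and Theorem 1 give the lower bounds.

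For (b), symmetry in $y$ gives $U(0,N;H_0)=0$ for every $N$. Differentiating the identity $U(\theta,I_p;H_\theta)=0$ at $\theta=0$ gives $\partial_\theta U(0,I_p;H_0)=-a_\kappa I_p$. Thus the influence function of $T^0$ cancels, and that of $T$ at $H_0$ is

$$x\,y\;h_\kappa(\|z\|^2)/a_\kappa .$$

As $\kappa\to0$, we have $h_\kappa(s)/h_\kappa(1)\to1$ for each $s>0$. Indeed, both terms tend to $E\|\tilde z\|^{-2}$ if $d\ge3$, and both are asymptotic to $\frac12\log(1/\kappa)$ if $d=2$. The ratio is at most $\max(1,1/s)$. By dominated convergence the influence function tends to $xy$ in $L^2(H_0)$, so $A(H_0,T)\to I_p$. □

**Remark:** The baseline of Mazzi (1991) for breakdown point $1/2$ is the S-estimate based on a jump function. By her formula (3.10), its squared maximum bias is asymptotic to $\log(1/\delta)/(\pi\delta^2)$. The estimate of Theorem 2 therefore has breakdown rate zero in her sense.

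# Chapter 5. The Attainable Bias and Variance Curves

## 5.1 The Margin Rule

Up to constants, Lemmas 1 and 2 express the only restriction on the two curves.

**Theorem 3:** *Let $b,v:[0,1/2)\to[0,\infty)$ be nondecreasing, with $b(0)=0$. If some estimate has $B_T\le b$ and $V_T\le v^2$, then*

$$B_*(\epsilon_2)\le b(\epsilon_1)+\int_{\epsilon_1}^{\epsilon_2}\frac{v(t)}{\sqrt{t(1-t)}}\,dt\qquad\text{for }0\le\epsilon_1\le\epsilon_2<\tfrac12.\tag{5.1}$$

*Conversely, if (5.1) holds, there is a smooth estimate with*

$$B_T\le C(1+b),\qquad V_T\le C(1+v)^2,$$

*where $C$ depends only on $p$.*

**Proof:** Necessity follows from Lemmas 1 and 2. For the converse, fix $\mathcal U$ as in Lemma 5 with $\rho=1$. We construct a pair rule which starts from a fixed compromise and moves toward the fit preferred by the majority.

*The compromise.* With the notation (3.4), put

$$K=e^{D(Q_1,Q_2)/2},\qquad t_0=\theta_1+f(m_0)(\theta_2-\theta_1),\qquad\phi=\frac{Q_1}{Q_1+m_0^2Q_2},\qquad\mu=\frac12-H\phi,$$

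where $\phi(0)=1/2$. Exchanging the fits preserves $K$ and $t_0$ and changes the sign of the margin $\mu$.

For $Q_1\in\mathcal B$, the largest eigenvalue of $m_0^2Q_2$ is between $cK^2$ and $CK^2$. By (4.2) and (4.4) with $k=1$, there is a constant $C_1=C_1(p)$ such that

$$\|t_0-\theta_1\|\le C_1K,\qquad H_0\phi\le C_1/K.\tag{5.2}$$

If $K<12C_1$ we set $t=t_0$, which is bounded for $Q_1\in\mathcal B$ and does not depend on $H$. Otherwise let $\epsilon_K=1/2-3C_1/K\ge1/4$. Then (1.1) and (5.2) give

$$\|t_0-\theta_1\|\le CB_*(\epsilon_K).\tag{5.3}$$

*The rule.* For $0\le s\le\epsilon_K$ define

$$F(s)=\Big(B_*(\epsilon_K)-2\pi\int_s^{\epsilon_K}v(t)\,dt\Big)_+,$$

and extend $F$ to the real line by constants. It is nondecreasing.

The weight $[t(1-t)]^{-1/2}$ decreases on $(0,1/2)$, and its mean over $[s,\epsilon_K]$ is at most $2\pi$. Since $v$ is nondecreasing, Chebyshev's integral inequality shows that the integral in (5.1) over this interval is at most $2\pi\int_s^{\epsilon_K}v$. We apply (5.1) with $\epsilon_2=\epsilon_K$, once with $\epsilon_1=\min(\epsilon,\epsilon_K)$ and once with $\epsilon_1=0$. For every $\epsilon<1/2$ we obtain

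$$F(\epsilon)\le\min\{b(\epsilon),\ \pi v(\epsilon)\},\qquad F\text{ is }2\pi v(\epsilon)\text{-Lipschitz on }(-\infty,\epsilon].\tag{5.4}$$

Let

$$J(\mu)=\frac1{B_*(\epsilon_K)}\int_2^3F(1/2-u\mu)\,du,$$

$$t=t_0+[1-J(\mu)](\theta_1-t_0)+[1-J(-\mu)](\theta_2-t_0).$$

This rule is symmetric and equivariant, and $J(\mu)=1$ for $\mu\le C_1/K$. For $\mu>0$ the integral equals $\mu^{-1}\int_{2\mu}^{3\mu}F(1/2-s)\,ds$. So $J$ has a locally Lipschitz derivative.

*Uniform smoothness.* Let $Q_1\in\mathcal B$, and let $H$ range over a compact subset of $\mathcal D$, with $a$ as in (3.1). For bounded $K$ all the ingredients are uniformly smooth. For large $K$,

$$\mu\ge a-C(Ka)^{-2}\ge a/2,$$

so $t=\theta_1+J(\mu)(t_0-\theta_1)$. Near such $H$, the function $F$ is evaluated only to the left of $1/2-a/2$. By (5.3) and (5.4), the constants are again uniform. Hence $t$ is a pair rule.

*Bounds.* Let $Q_1\in\mathcal B$ and $H\in\mathcal V_\epsilon$. By (5.2), $\mu\ge\delta-C_1/K$. So $J(-\mu)=1$ near $H$, and again $t=\theta_1+J(\mu)(t_0-\theta_1)$. There are two cases.

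- If $\mu>C_1/K$, then $2\mu>\delta$, so $F$ is evaluated only to the left of $\epsilon$.
- If $\mu\le C_1/K$, then $\epsilon>\epsilon_K$. So $F(\epsilon)=B_*(\epsilon_K)$, $J(\mu)=1$ and $J'(\mu)=0$.

In both cases $B_*(\epsilon_K)J(\mu)\le F(\epsilon)$ and $B_*(\epsilon_K)|J'(\mu)|\le6\pi v(\epsilon)$. By (5.3) and (5.4),

$$\|t\|\le C\,[1+\min\{b(\epsilon),v(\epsilon)\}],\qquad\|\dot t_H\|_\infty\le Cv(\epsilon).$$

Proposition 1 and (3.3) complete the proof. □

## 5.2 The Cost of Not Knowing the Contamination

**Corollary 1:** *For $1/4\le\epsilon<1/2$ and a constant $C$ depending only on $p$,*

$$\frac4{\pi^2}B_*^2(\epsilon)\le\inf_TV_T(\epsilon)\le CB_*^2(\epsilon).$$

*Moreover, if $V_T(\epsilon)<\infty$ and $\tilde\epsilon$ is defined by $B_*(\tilde\epsilon)=\pi\sqrt{V_T(\epsilon)}$, then*

$$V_T(\tilde\epsilon)\ge\frac{V_T(\epsilon)}{4\delta^2}.$$

**Proof:** Lemmas 1 and 2 give $B_*(\epsilon)\le B_T(\epsilon)\le\frac\pi2\sqrt{V_T(\epsilon)}$. This is the lower bound, and it also shows that $\tilde\epsilon>\epsilon$. Since $\int_\epsilon^{1/2}[t(1-t)]^{-1/2}dt\le\pi\delta$, the same lemmas give

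$$\pi\sqrt{V_T(\epsilon)}\le\frac\pi2\sqrt{V_T(\epsilon)}+\pi\delta\sqrt{V_T(\tilde\epsilon)},$$

which is the last assertion.

For the upper bound let $v(t)=B_*(\epsilon)$ for $t\le\epsilon$, and $v(t)=\max\{B_*(\epsilon),B_*'(t)\}$ for $t>\epsilon$. Let $b(s)=\int_0^sv(t)[t(1-t)]^{-1/2}dt$. Then (5.1) reduces to $B_*\le b$.

The function $B_*$ is convex. On $[0,\epsilon]$ the function $b$ is concave, with $b(0)=B_*(0)$ and $b(\epsilon)\ge\frac\pi3B_*(\epsilon)$. Beyond $\epsilon$ we have $b'\ge B_*'$. So $B_*\le b$, and Theorem 3 applies. □

## 5.3 Conclusions

- At the Gaussian model, the best bias rate and the best variance breakdown rate are those of the median of slopes, constants included. They do not depend on the number of regressors, and one equivariant estimate attains both.

- In Mazzi's problem of maximizing efficiency under a bound on the breakdown rate, the supremum of the efficiency is one. This remains true when both rates are required to be optimal.

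- The bias and the variance respond differently to an unknown level of contamination. One estimate is asymptotically minimax for the bias as $\epsilon\to1/2$. For the variance, an estimate with the minimax order $\delta^{-2}$ at one level has order at least $\delta^{-4}$ at another level whose distance from $1/2$ is comparable.

- The results are asymptotic, with $p$ fixed and with $n\to\infty$ before $\epsilon\to1/2$. The exact constants are proved only at the Gaussian central model. The estimates are defined by integrals over pairs of fits, and we have not given a practical algorithm for computing them.

# Bibliography

Berrendero, J.R., Mazzi, S., Romo, J. and Zamar, R.H. (1998), On the explosion rate of maximum-bias functions, *Canad. J. Statist.*, **26**, 333-351.

Bickel, P.J. (1975), One-step Huber estimates in the linear model, *J. Am. Stat. Assoc.*, **70**, 428-434.

Birgé, L. (1983), Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, **65**, 181-237.

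Charikar, M., Steinhardt, J. and Valiant, G. (2017), Learning from untrusted data, *Proc. 49th ACM Symposium on Theory of Computing*, 47-60.

Chen, H., Sridharan, D.N. and Steurer, D. (2024), Outlier-robust mean estimation near the breakdown point via sum-of-squares, arXiv:2411.14305.

Collins, J.R. (1986), Maximum asymptotic variances of trimmed means under asymmetric contamination, *Ann. Statist.*, **14**, 348-354.

Davies, P.L. (1998), On locally uniformly linearizable high breakdown location and scale functionals, *Ann. Statist.*, **26**, 1103-1125.

Donoho, D.L. and Montanari, A. (2015), Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$, arXiv:1503.02106.

Fraiman, R., Yohai, V.J. and Zamar, R.H. (2001), Optimal robust M-estimates of location, *Ann. Statist.*, **29**, 194-223.

Furstenberg, H. (1976), A note on Borel's density theorem, *Proc. Amer. Math. Soc.*, **55**, 209-212.

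He, X. and Simpson, D.G. (1993), Lower bounds for contamination bias: globally minimax versus locally linear estimation, *Ann. Statist.*, **21**, 314-337.

Huber, P.J. (1964), Robust estimation of a location parameter, *Ann. Math. Stat.*, **35**, 73-101.

Huber, P.J. (1981), *Robust Statistics*, Wiley, New York.

Li, B. and Zamar, R.H. (1996), M-estimates of regression when the scale is unknown and the error distribution is possibly asymmetric: a minimax result, *Canad. J. Statist.*, **24**, 193-206.

Maronna, R.A. and Yohai, V.J. (1993), Bias-robust estimates of regression based on projections, *Ann. Statist.*, **21**, 965-990.

Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989), Min-max bias robust regression, *Ann. Statist.*, **17**, 1608-1630.

Mazzi, S.V.T. (1991), A new measure of quantitative robustness, M.Sc. Thesis, University of British Columbia.

Omelka, M. and Salibian-Barrera, M. (2010), Uniform asymptotics for S- and MM-regression estimators, *Ann. Inst. Statist. Math.*, **62**, 897-927.

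Palais, R.S. (1961), On the existence of slices for actions of non-compact Lie groups, *Ann. of Math.*, **73**, 295-323.

Peng, T. and Neykov, M. (2026), Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints, arXiv:2610.36283.

Salibian-Barrera, M.and Zamar, R.H. (2004), Uniform asymptotics for robust location estimates when the scale is unknown, *Ann. Statist.*, **32**, 1434-1447.

van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.
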